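\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\GAM}{\mathrm{GAM}}
\newcommand{\ex}{\mathbf{x}}

\title{A Short Proof of the Learnability of Generalized Additive Models\\
under Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized additive model (GAM) predicts by a sum $f(\ex)=\sum_j f_j(x_j)$
of $p$ univariate functions. \citet{Mat18} proved that if the total variations
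of the $f_j$ sum to at most $C$, then the Gaussian and Rademacher complexities
on $m$ samples under a $\rho$-Lipschitz loss are $O(\rho C\sqrt{\log p/m})$,
with explicit constants. We give an elementary proof that bounds both
complexities at once by $\rho C\sqrt{2\log(2p)/m}$, which improves both
constants. It consists of a summation by parts and a one-step recursion for the
hyperbolic cosine of the maximum of a random walk. It needs neither L\'evy's nor
Doob's inequality, and no tail estimate.
\end{abstract}

\section{Introduction}
We study predictors of the form
\[
  f(\ex)=\sum_{j=1}^p f_j(x_j),\qquad \ex=(x_1,\dots,x_p)\in\RR^p,
\]
the \emph{generalized additive models} of \citet{HT87}. \citet{Mat18} controls
the size of such a predictor through the total variation of its \emph{weight
functions} $f_j$, which may be discontinuous. The setting is as follows.

\begin{definition}
The total variation of a compactly supported $\omega:\RR\to\RR$ is
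\[
  \TV(\omega)=\sup_{n,\ t_0\le\dots\le t_n}\ \sum_{k=1}^{n}|\omega(t_k)-\omega(t_{k-1})|.
\]
\end{definition}

\begin{definition}
For $C\ge0$, let $\GAM_p(C)$ consist of the predictors whose weight functions
have compact support and satisfy $\sum_j\TV(f_j)\le C$.\footnote{\citet{Mat18}
also asks that $f\in L^1_{\rm c}(\RR^p)$. Omitting this only enlarges the class.}
For a loss $\ell:\RR\times Y\to\RR$, let
\[
  \GAM_{p,\ell}(C)=\{(\ex,y)\mapsto\ell(f(\ex),y) : f\in\GAM_p(C)\}.
\]
\end{definition}

\begin{definition}\label{def:complexity}
For a class $F$ and a fixed sample $z_1,\dots,z_m$, consider
\[
  \frac1m\,\EE\sup_{h\in F}\sum_{i=1}^m\xi_i h(z_i).
\]
This is the empirical Gaussian complexity $G(F)$ when the $\xi_i$ are independent
standard Gaussians, and the empirical Rademacher complexity $R(F)$ when they are
independent uniform signs.
\end{definition}

The main theorem of \citet{Mat18} says that, for a loss that is $\rho$-Lipschitz
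in its first argument, any sample and $p>2$,
\begin{equation}\label{eq:source}
  G(\GAM_{p,\ell}(C))\le\sqrt{\frac2\pi}\,\rho C\sqrt{\frac{5\lceil\log p\rceil}{m}},
  \qquad
  R(\GAM_{p,\ell}(C))\le\rho C\sqrt{\frac{5\lceil\log p\rceil}{m}}.
\end{equation}
We prove a stronger bound (Theorem~\ref{thm:main}) from first principles. The
point is that the maximum of a random walk is built from two operations, adding
a symmetric step and taking the positive part. The first multiplies the expected
hyperbolic cosine by a constant, and the second cannot increase it.

One convention needs comment. Definition~\ref{def:complexity} is the quantity that
the original proof bounds, but the definition printed in that paper has an
absolute value around the sum. Under that reading, \eqref{eq:source} fails for
the constant loss $\ell\equiv1$ and small $\rho C$. Section~\ref{sec:abs} shows
that such an offset is the only obstruction: if $\ell(0,y)=0$, then
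\eqref{eq:source} holds with absolute values too.

Section~2 reduces total variation to partial sums, and Section~3 contains the
recursion. Section~4 combines them to prove the theorem. Section~5, which the
proof does not use, discusses earlier work, absolute values and tightness.

\section{Property of Total Variation}
Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. For $a\in\RR^m$, denote the largest
partial sum by
\[
  M(a)=\max_{0\le k\le m}(a_1+\dots+a_k).
\]
The empty sum is included, so $M(a)\ge0$. The next inequality is due to
\citet{Mat18}; we prove it by summation by parts.

\begin{property}\label{prop:tv}
Let $\omega$ have compact support and finite total variation, and let
$x_1\le\dots\le x_m$. Then for every $a\in\RR^m$,
\[
  \sum_{i=1}^m a_i\,\omega(x_i)\le\frac{\TV(\omega)}2\bigl(M(a)+M(-a)\bigr).
\]
\end{property}
\begin{proof}
Choose $x_0<x_1$ and $x_{m+1}>x_m$ outside the support, and put
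$d_k=\omega(x_k)-\omega(x_{k+1})$ for $0\le k\le m$. Since
$\omega(x_i)=d_i+\dots+d_m$,
\[
  \sum_{i=1}^m a_i\,\omega(x_i)=\sum_{k=0}^m(a_1+\dots+a_k)\,d_k
  \le M(a)\sum_{k=0}^m d_k^+ + M(-a)\sum_{k=0}^m d_k^-.
\]
The last two sums are equal, because $\sum_k d_k=0$, and their total is
$\sum_k|d_k|\le\TV(\omega)$.
\end{proof}

\section{Technical Lemma}
From now on, $\xi=(\xi_1,\dots,\xi_m)$ is either of the two random vectors in
Definition~\ref{def:complexity}. Its coordinates are i.i.d.\ and symmetric, and
$\EE\cosh(\lambda\xi_i)\le e^{\lambda^2/2}$ for all real $\lambda$. For a Gaussian
this is an equality, and for a sign it reads $\cosh\lambda\le e^{\lambda^2/2}$.

\begin{lemma}\label{lem:cosh}
For every $\lambda>0$, we have $\EE\cosh(\lambda M(\xi))\le e^{m\lambda^2/2}$.
\end{lemma}
\begin{proof}
We use induction on $m$, starting from $M=0$ when $m=0$. Splitting off the first
step gives $M(\xi)=(\xi_1+M')^+$, where $M'=M(\xi_2,\dots,\xi_m)$ is independent
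of $\xi_1$. Since $\cosh(t^+)\le\cosh t$,
\[
  \EE\cosh(\lambda M(\xi))
  \le\EE\cosh(\lambda\xi_1+\lambda M')
  =\EE\cosh(\lambda\xi_1)\;\EE\cosh(\lambda M')
  \le e^{\lambda^2/2}\,e^{(m-1)\lambda^2/2}.
\]
The equality is the addition formula for $\cosh$, with
$\EE\sinh(\lambda\xi_1)=0$.
\end{proof}

As in the original proof, the loss is removed by the textbook contraction lemma
\citep[Lemma~26.9]{SSBD14}. We recall its usual proof, which also covers Gaussian
multipliers.

\begin{lemma}[Contraction]\label{lem:contr}
If $T\subset\RR^m$ is nonempty and bounded, and each $\varphi_i:\RR\to\RR$ is
$\rho$-Lipschitz, then
$\EE\sup_{t\in T}\sum_i\xi_i\varphi_i(t_i)\le\rho\,\EE\sup_{t\in T}\sum_i\xi_it_i$.
\end{lemma}
\begin{proof}
We replace $\varphi_i(t_i)$ by $\rho t_i$ for one $i$ at a time. Condition on
$b=|\xi_i|$ and on the other multipliers, and let $u(t)$ be the sum of the other
terms. Twice the conditional expectation is
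\[
  \sup_{s,t\in T}\bigl[u(s)+u(t)+b(\varphi_i(s_i)-\varphi_i(t_i))\bigr]
  \le\sup_{s,t\in T}\bigl[u(s)+u(t)+b\rho|s_i-t_i|\bigr].
\]
By symmetry in $s$ and $t$, the absolute value can be dropped. The right side is
then twice the conditional expectation after the replacement.
\end{proof}

\section{Main Result}
\begin{theorem}\label{thm:main}
Let $\ell(\cdot,y)$ be $\rho$-Lipschitz for each $y\in Y$. For all $p,m\ge1$ and
every sample $(\ex_i,y_i)_{i=1}^m$, both $G(\GAM_{p,\ell}(C))$ and
$R(\GAM_{p,\ell}(C))$ are at most
\[
  \rho C\sqrt{\frac{2\log(2p)}m}.
\]
In particular, \eqref{eq:source} holds for every $p\ge2$.
\end{theorem}
\begin{proof}
Let $\xi^{(j)}$ be $\xi$ rearranged by a fixed permutation that sorts
$x_{1j},\dots,x_{mj}$ in nondecreasing order. It has the same law as $\xi$. Put
$W(\xi)=\max_jM(\xi^{(j)})$. For $f\in\GAM_p(C)$, applying
Property~\ref{prop:tv} to each $f_j$ and summing gives
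\begin{equation}\label{eq:pointwise}
  \sum_i\xi_if(\ex_i)
  \le\frac C2\max_j\bigl(M(\xi^{(j)})+M(-\xi^{(j)})\bigr)
  \le\frac C2\bigl(W(\xi)+W(-\xi)\bigr).
\end{equation}
By Lemma~\ref{lem:contr} (note that $|f|\le C$) and the symmetry of $\xi$, the
complexity is at most $\rho C\,\EE W(\xi)/m$. By Jensen's inequality,
$e^t\le2\cosh t$ and Lemma~\ref{lem:cosh},
\[
  e^{\lambda\EE W(\xi)}\le\EE\,e^{\lambda W(\xi)}
  \le\sum_{j=1}^p2\,\EE\cosh\bigl(\lambda M(\xi^{(j)})\bigr)
  \le2p\,e^{m\lambda^2/2}.
\]
Taking $\lambda=\sqrt{2\log(2p)/m}$ yields $\EE W(\xi)\le\sqrt{2m\log(2p)}$, which
proves the bound.

Finally, $2\log(2p)\le3\lceil\log p\rceil$ for $p\ge2$. For $p=2$ this is
$\log16<3$, and for $p\ge3$ it follows from $2\log2<2\le\lceil\log p\rceil$. As
$3<10/\pi<5$, we obtain \eqref{eq:source}.
\end{proof}

Learnability follows in the usual way. For a loss bounded by $c$ and an i.i.d.\
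sample, Theorem~26.5 of \citet{SSBD14} says that, with probability at least
$1-\delta$, risk exceeds empirical risk by at most
$2\,\EE R+c\sqrt{2\log(2/\delta)/m}$ throughout the class.\footnote{The corollary
in \citet{Mat18} is derived from the same theorem but printed without the factor
$2$ in front of $R$. We keep this factor.}

\begin{corollary}
Suppose in addition that $|\ell|\le c$ and that $(\ex,y)$ and the $(\ex_i,y_i)$
are i.i.d. For $\delta\in(0,1)$, with probability at least $1-\delta$, every
$f\in\GAM_p(C)$ satisfies
\[
  \EE_{\ex,y}\,\ell(f(\ex),y)\le\frac1m\sum_{i=1}^m\ell(f(\ex_i),y_i)
  +2\rho C\sqrt{\frac{2\log(2p)}m}+c\sqrt{\frac{2\log(2/\delta)}m}.
\]
\end{corollary}

\section{Discussion}
\subsection{Related Work}
The closest work is \citet{Mat18}, and we know of no later proof of its theorem.
We keep its outline: contract, sort each coordinate, and pass to partial sums.
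That paper obtains Property~\ref{prop:tv} from a decomposition into indicators of
intervals, constructed by an induction with several pages of cases. It then
applies L\'evy's inequality, integrates the tail to get moments of order about
$2\log p$, estimates these by Stirling's formula, and transfers the Gaussian bound
to signs. Here summation by parts replaces the decomposition, and
Lemma~\ref{lem:cosh} with Jensen's inequality replaces the four later steps. The
same rate was known earlier for $\ell_1$-bounded linear predictors \citep{KST08}
and for multiple kernel learning \citep{CMR10}.

Standard tools offer other routes to the rate, but each imports a result that the
proof above does without. One can control $M(\xi)$ by the reflection principle or
by Doob's inequality. One can handle the maximum over $j$ by a bound for finite
unions of classes, such as Lemma~6.1 of \citet{BFM26}; this requires concentration
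of measure and a separate estimate for $p=1$. One can also use the VC dimension of
decision stumps, which is of order $\log p$ \citep{Gey18}, together with chaining
to avoid a factor logarithmic in $m$.

Our ingredients are classical. The identity $M(\xi)=(\xi_1+M')^+$ is the recursion
of \citet{Lin52} for waiting times in a queue, and \citet{Kin62} derived bounds by
taking its moments. The hyperbolic cosine is a familiar potential in balancing
games \citep{Spe77}. The inequality in Lemma~\ref{lem:cosh} is itself a consequence
of L\'evy's inequality, and the Jensen step is the one behind the finite class
lemma of \citet{Mas00}. \citet{GRS18} also remove positive parts one at a time
inside an exponential moment, for ReLU networks, at the cost of a factor $2$ per
layer. What we add is the observation that Lindley's recursion under $\cosh$
supplies all that this theorem needs about random walks, including its constants.

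\subsection{Absolute Values}\label{sec:abs}
We now treat the complexity with an absolute value around the sum. This supplement
uses two further standard facts.

\begin{enumerate}
\item[(a)] Let $T\subset\RR^m$ be bounded, let each $\varphi_i$ be $\rho$-Lipschitz
with $\varphi_i(0)=0$, and let $\Psi$ be convex and increasing. Then
\[
  \EE\,\Psi\Bigl(\sup_{t\in T}\sum_i\xi_i\varphi_i(t_i)\Bigr)
  \le\EE\,\Psi\Bigl(\rho\sup_{t\in T}\sum_i\xi_it_i\Bigr).
\]
For signs and $\rho=1$, this is inequality (4.20) of \citet{LT91}. The form above
follows by conditioning on the $|\xi_i|$ and rescaling the coordinates.
\item[(b)] If $U\ge0$ is nondecreasing and $V\ge0$ is nonincreasing in every
coordinate, then $\EE[U(\xi)V(\xi)]\le\EE U(\xi)\,\EE V(\xi)$. This is Harris's
inequality \citep[Theorem~2.15]{BLM13}.
\end{enumerate}

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main},
\[
  \frac1m\,\EE\sup_{f\in\GAM_p(C)}\Bigl|\sum_i\xi_i\,\ell(f(\ex_i),y_i)\Bigr|
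  \le\rho C\sqrt{\frac{\log(8p)}m}+\frac1m\Bigl(\sum_i\ell(0,y_i)^2\Bigr)^{1/2}.
\]
In particular, if $p\ge2$ and all $\ell(0,y_i)$ vanish, then \eqref{eq:source}
holds with absolute values.
\end{proposition}
\begin{proof}
Subtracting $\ell(0,y_i)$ from the $i$-th loss changes the left side by at most
$\EE|\sum_i\xi_i\ell(0,y_i)|/m$, which is bounded by the last term by
Cauchy--Schwarz. So assume that all $\ell(0,y_i)=0$. Assume also that $\rho C>0$,
since otherwise the left side is zero.

Put $Z(\xi)=\frac{2}{\rho C}\sup_f\sum_i\xi_i\ell(f(\ex_i),y_i)$ and
$Z^*=\max(Z(\xi),Z(-\xi))$, so that the left side is $\rho C\,\EE Z^*/(2m)$. For
$\lambda>0$,
\[
  e^{\lambda\EE Z^*}\le2\,\EE\,e^{\lambda Z(\xi)}
  \le2p\,\EE\bigl[e^{\lambda M(\xi)}e^{\lambda M(-\xi)}\bigr]
  \le2p\bigl(\EE\,e^{\lambda M(\xi)}\bigr)^2
  \le8p\,e^{m\lambda^2}.
\]
The first step uses Jensen's inequality and symmetry, as in \citet{GRS18}. The
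second uses (a) and the first inequality in \eqref{eq:pointwise}. The third uses
(b), since $M$ is nondecreasing in every coordinate, and the fourth uses
Lemma~\ref{lem:cosh}. Taking $\lambda=\sqrt{\log(8p)/m}$ gives
$\EE Z^*\le2\sqrt{m\log(8p)}$. The final claim holds because
$\log(8p)\le2\log(2p)$ for $p\ge2$.
\end{proof}

\subsection{Tightness}
\citet{Mat18} argues from lower bounds for agnostic classification that the rate
is optimal. The usual block construction shows this directly. Let $p\ge2$,
$k=\lfloor\log_2p\rfloor$ and $m=kn$, and split the sample into $k$ blocks of size
$n$. Give each set $A$ of blocks its own coordinate $j$, with $x_{ij}=1$ if the
block of $i$ is in $A$ and $x_{ij}=0$ otherwise. The predictor
$\frac C2\mathbf 1\{|x_j-1|\le\frac12\}$ belongs to $\GAM_p(C)$.

Take $\ell(t,y)=\rho|t|$, and choose $A$ to be the set of blocks on which the
$\xi_i$ have positive sum. A block sum $S$ has $\EE S^2=n$ and $\EE S^4\le3n^2$,
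so $\EE|S|\ge\sqrt{n/3}$ by H\"older's inequality. Both complexities are therefore
at least
\[
  \frac{\rho C}{2m}\,k\,\EE S^+=\frac{\rho Ck}{4m}\,\EE|S|
  \ge\rho C\sqrt{\frac{\lfloor\log_2p\rfloor}{48\,m}},
\]
which matches Theorem~\ref{thm:main} up to an absolute constant.

\begin{thebibliography}{99}
\bibitem[Bern\'a et~al.(2026)]{BFM26}
P.~M. Bern\'a, A.~Falc\'o and D.~Mond\'ejar.
Resolution-consistent greedy neural approximation on infinite-dimensional spaces.
arXiv:2608.20812, 2026.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Cortes et~al.(2010)]{CMR10}
C.~Cortes, M.~Mohri and A.~Rostamizadeh.
Generalization bounds for learning kernels. In \emph{ICML}, 2010.

\bibitem[Gey(2018)]{Gey18}
S.~Gey. Vapnik--Chervonenkis dimension of axis-parallel cuts.
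\emph{Communications in Statistics -- Theory and Methods}, 47, 2018.

\bibitem[Golowich et~al.(2018)]{GRS18}
N.~Golowich, A.~Rakhlin and O.~Shamir.
Size-independent sample complexity of neural networks.
In \emph{COLT}, 2018. arXiv:1712.06541.

\bibitem[Hastie and Tibshirani(1987)]{HT87}
T.~Hastie and R.~Tibshirani. Generalized additive models: some applications.
\emph{Journal of the American Statistical Association}, 82:371--386, 1987.

\bibitem[Kakade et~al.(2008)]{KST08}
S.~M. Kakade, K.~Sridharan and A.~Tewari.
On the complexity of linear prediction: risk bounds, margin bounds, and
regularization. In \emph{NIPS}, 2008.

\bibitem[Kingman(1962)]{Kin62}
J.~F.~C. Kingman. Some inequalities for the queue GI/G/1.
\emph{Biometrika}, 49:315--324, 1962.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lindley(1952)]{Lin52}
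D.~V. Lindley. The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

\bibitem[Massart(2000)]{Mas00}
P.~Massart. Some applications of concentration inequalities to statistics.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 9:245--303, 2000.

\bibitem[Matsushima(2018)]{Mat18}
S.~Matsushima. Statistical learnability of generalized additive models based on
total variation regularization. arXiv:1802.03001, 2018.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SSBD14}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Spencer(1977)]{Spe77}
J.~Spencer. Balancing games.
\emph{Journal of Combinatorial Theory, Series B}, 23:68--74, 1977.
\end{thebibliography}
\end{document}
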